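# IRLS Can Beat the Global Minimizer of Its Loss: Inlier Thresholds for ℓp Regression with Gaussian Features and Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

*Iteratively reweighted least-squares (IRLS) with graduated non-convexity (GNC) is usually explained by two beliefs: a more non-convex loss is more robust, and GNC succeeds by finding the global minimizer of that loss. We show that both can fail by polynomial factors. The setting is linear regression with $n\ge2\log\log m$ unknowns, $m\gg n$ samples, Gaussian features, and additive standard Gaussian outliers. First, for each fixed $p\in(0,1)$, we determine up to constants how many inliers exact $\ell_p$-minimization needs. This number is smallest at $p=1/2$. The same threshold decides whether slowly annealed IRLS tracks the ground truth. Second, for $p<1/2$, IRLS with a schedule that is superlinear at first and slow afterwards recovers the ground truth from $O(n^{3/4}m^{1/4})$ inliers, the conjectured computational threshold. Hence there is a polynomially wide range in which IRLS is exact while every global $\ell_p$-minimizer is less accurate than least-squares. For $p=1/2$, the convergence guarantee extends to independent symmetric unimodal errors of arbitrary scales.*

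> *As the norm goes to 0, in the limit of having infinite samples, $\ell_p$ regression can tolerate almost half the samples being corrupted.*
>
> Sushrut Karmalkar & Eric Price [8], on adversarial outliers

## 1. Introduction

### 1.1. The Robust Regression Problem with Few Inliers

We observe a matrix $A\in\mathbb R^{m\times n}$ with rows $a_i^\top$, and responses $y_i=a_i^\top x^*+e_i$. Sample $i$ is an *inlier* if $e_i=0$ and an *outlier* otherwise. A standard estimator of $x^*$ is

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m|y_i-a_i^\top x|^p,\qquad 0<p\le1. \tag{1}$$

We ask how few inliers suffice for (1), and for the algorithms built to solve it, in the following model.

**Problem 1** (Planted Regression [5]). The entries of $A$ are i.i.d. $\mathcal N(0,1)$, and $n\le m$. An unknown fixed set of $N$ errors are zero, where $1\le N\le m/2$. The other errors are i.i.d. $\mathcal N(0,1)$ and independent of $A$. Recover $x^*$ exactly.

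Throughout, $\kappa:=n/m$ and $\alpha:=N/m$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $p$ and may change from line to line.

### 1.2. IRLS, GNC, and the Choice of p in Vision & Optimization

**IRLS and GNC.** For $p<1$, problem (1) is non-convex. The usual solver is IRLS with a decreasing smoothing parameter [3], an instance of GNC [1]. We study the version analyzed by Peng, Kümmerle, and Vidal [13]. The case $p=0$ corresponds to the logarithmic loss.

> **Algorithm 1: GNC-IRLS$_p$** [13]
>
> Input: $A$, $y$, $p\in[0,1)$, a point $x^{(0)}$, and a positive non-increasing schedule $\epsilon^{(t)}$.
>
> For $t=0,1,2,\dots$:
>
> 1. $w_i\leftarrow\max\{|y_i-a_i^\top x^{(t)}|,\ \epsilon^{(t)}\}^{p-2}$ for all $i$.
> 2. $x^{(t+1)}\leftarrow\operatorname{argmin}_x\sum_i w_i\,(y_i-a_i^\top x)^2$.

The rate guarantees in [12, 13] require either a small outlier fraction or an initial error that is small compared with the smallest outlier. In Problem 1, most samples are outliers and the smallest has size about $1/m$. The authors of [13] propose a *superlinear* schedule for speed. They also expect breakdown when $N$ is a small multiple of $n$, but give no threshold.

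**Which p Is Best?** For worst-case outliers, decreasing $p$ never hurts [7], and the tolerable outlier fraction approaches $1/2$ as $p\to0$ [8, 15]. Experiments, however, single out $p=1/2$ [16]. Average-case behavior has been studied through message passing and the replica method [17]. In fixed dimension and without exact inliers, it is known that $\ell_p$ estimators change their rate of convergence at $p=1/2$ [11], a relative of cube-root asymptotics [9]. To our knowledge, the inlier threshold of (1) in Problem 1 was not known for any $p\in(0,1)$.

**Few Inliers.** Exhaustive search solves Problem 1 from $n+1$ inliers. The closest work on efficient methods is that of Compton and Schramm [5], which builds on [6]. They show that convex M-estimators need about $\sqrt{nm}$ inliers. They design a new algorithm whose main guarantee [5, Thm 1.5] needs $n^{3/4}m^{1/4}$ inliers times the fifth power of a logarithm. They also conjecture that $n^{3/4}m^{1/4}$ is the computational threshold, and support this with a statistical query lower bound. For fixed $m/n$, thresholds of message passing tuned to the error law are computed in [10].

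### 1.3. Our Contribution

The table gives our results for Problem 1, as the number $N/n$ of inliers per unknown. Entries hold up to constants, for fixed $p$, $m/n\to\infty$, and $n\ge2\log\log m$.

| | $0<p<\frac12$ | $p=\frac12$ | $\frac12<p<1$ |
|---|---|---|---|
| Global minimization (necessary and sufficient) | $(m/n)^{\frac{1-p}{3-2p}}$ | $(m/n)^{1/4}\log^{3/4}(m/n)$ | $(m/n)^{p/2}$ |
| Tracking by slow schedules (necessary and sufficient) | as above | as above | as above |
| Superlinear, then slow (sufficient) | $(m/n)^{1/4}$ | not studied | not studied |

- In Section 2, we find the threshold of exact $\ell_p$-minimization (Theorem 1), with the sharp constant when $p\ge1/2$. Its exponent has a unique minimum at $p=1/2$.
- In Section 3, we show that slow schedules track $x^*$ down to this threshold and no further (Theorem 2). For $p<1/2$, a superlinear first phase gains a polynomial factor (Theorem 3). The exponent it reaches is that of [5]. What is new is that Algorithm 1 reaches it, with no logarithmic loss, in a range where its own objective selects the wrong answer (Corollary 1).
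- In Section 4, we extend the guarantee for $p=1/2$ to noisy inliers and arbitrary symmetric unimodal errors (Theorem 4).

## 2. Exact ℓp-Minimization: The Threshold

Define the *critical scale* $\tau_p$ and the *critical inlier fraction* $\alpha_p$ by

$$\tau_p:=\begin{cases}\kappa^{1/(3-2p)}, & p<1/2,\\ \sqrt{\kappa\log(e/\kappa)}, & p=1/2,\\ \sqrt\kappa, & p>1/2,\end{cases}\qquad \alpha_p:=\tau_p^{\,2-p}. \tag{2}$$

We say that an event holds *with high probability* if its probability tends to 1 whenever $\kappa\to0$ with $n\ge2\log\log m$. Let $G\sim\mathcal N(0,1)$ and $\mu:=\mathbb E|G|^p$.

**Theorem 1** (Threshold of $\ell_p$-Minimization). *Fix $p\in(0,1)$. In Problem 1, the following hold with high probability.*

*(i) If $\alpha\ge C\alpha_p$, then $x^*$ is the unique global minimizer of (1).*

*(ii) If $\alpha\le c\alpha_p$, then every global minimizer of (1) is at distance at least $c\tau_p$ from $x^*$.*

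*(iii) Suppose $p\ge1/2$. Let $v:=\mathbb E|G|^{2p-2}$ if $p>1/2$, and $v:=\log(1/\kappa)/\sqrt{2\pi}$ if $p=1/2$. Put*

$$\alpha^\sharp:=\frac{p}{2-p}\left(\frac{2-2p}{2-p}\right)^{1-p}\left(\frac{\sqrt{\kappa v}}{\mu}\right)^{2-p}.$$

*For each fixed $\xi>0$, $x^*$ is the unique global minimizer if $\alpha\ge(1+\xi)\alpha^\sharp$, and is not a global minimizer if $\alpha\le(1-\xi)\alpha^\sharp$.*

*Remark 1 (Why One Half?).* Moving a distance $\tau$ from $x^*$ raises the average loss by about $\alpha\tau^p+\tau^2$ in expectation. The best direction gains back a random fluctuation. For $p>1/2$ this gain is about $\tau\sqrt\kappa$. For $p<1/2$ it is about $\tau^{p+1/2}\sqrt\kappa$, and comes from outliers of size about $\tau$. So a sharper cusp rewards the inliers more, but below $p=1/2$ it also rewards accidental fits to small outliers.

## 3. GNC-IRLS$_p$: Slow Versus Superlinear Schedules

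Let $\delta,c_0>0$ be small constants depending only on $p$; they are fixed in Appendix C. Call a schedule *slow* if it tends to zero and

$$0\le\epsilon^{(t)}-\epsilon^{(t+1)}\le c_0\min\{\epsilon^{(t)},\alpha\}\quad\text{for all }t. \tag{3}$$

Say that Algorithm 1 *tracks* $x^*$ if

$$\|x^{(t)}-x^*\|\le\delta\,\epsilon^{(t)}\quad\text{for all }t. \tag{4}$$

Under a slow schedule, tracking implies $x^{(t)}\to x^*$. The idea of maintaining such an invariant comes from [12, 13].

### 3.1. How Far Does Slow Annealing Go?

**Theorem 2** (Threshold of Slow GNC). *Fix $p\in[0,1)$ and consider Problem 1.*

*(i) Let $\alpha\ge C\alpha_p$ and $\epsilon^{(0)}\ge\|x^{(0)}-x^*\|/\delta$. With probability at least $1-Ce^{-n}\log(m+\epsilon^{(0)})$, every slow schedule starting at $\epsilon^{(0)}$ tracks $x^*$.*

*(ii) Let $\alpha\le c\alpha_p$. With high probability, for every $x^{(0)}$ and every slow schedule with $\epsilon^{(0)}\ge\tau_p$, the bound (4) fails at some iteration with $\epsilon^{(t)}\asymp\tau_p$.*

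Part (i) allows any initial point. Part (ii) locates the obstruction at the scale $\tau_p$. For $p<1/2$, this scale is much larger than the error $\sqrt\kappa$ of least-squares. Slow annealing from the least-squares solution therefore pushes the iterate away from $x^*$.

### 3.2. Can a Faster Schedule Be More Robust?

This suggests crossing the scale $\tau_p$ quickly. Start from the least-squares solution with $\epsilon^{(0)}=1$, and use the superlinear schedule of [13] with a floor:

$$\epsilon^{(t+1)}=\max\big\{0.8\,(\epsilon^{(t)})^{2-p},\ K\sqrt\kappa\big\}. \tag{5}$$

Once the floor is reached, continue with any slow schedule.

**Theorem 3** (Recovery at the Conjectured Computational Threshold). *Fix $p\in[0,1/2)$. There are constants $K,C$ such that, in Problem 1 with*

$$N\ge C\,n^{3/4}m^{1/4},$$

*this run of Algorithm 1 tracks $x^*$ with probability at least $1-Ce^{-n}\log m$.*

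The slow phase may use the decrement $c_0\min\{\epsilon^{(t)},\kappa^{3/4}\}$, which does not involve $N$. Accuracy $\varepsilon$ then takes $O((m/n)^{1/4}+\log(1/\varepsilon))$ iterations.

Since $(2-p)/(3-2p)<3/4$ for $p<1/2$, Theorems 1 and 3 give the following separation.

**Corollary 1** (IRLS Beats Its Objective). *Fix $p\in(0,1/2)$, and consider Problem 1 with*

$$C\kappa^{3/4}\le\alpha\le c\,\kappa^{(2-p)/(3-2p)}.$$

*With high probability, the run of Theorem 3 converges to $x^*$, least-squares has error at most $C\kappa^{1/2}$, and every global minimizer of (1) has error at least $c\kappa^{1/(3-2p)}$.*

For $p=1/4$, the range is $Cn^{0.75}m^{0.25}\le N\le cn^{0.7}m^{0.3}$. In this range, replacing IRLS by a globally optimal solver for (1) destroys exact recovery.

## 4. GNC-IRLS$_{1/2}$: Unknown Scales and Noisy Inliers

Schedule (5) is tuned to outliers of unit scale. With $p=1/2$, a linear schedule works without knowing their scales.

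**Theorem 4.** *Let $A$ have i.i.d. $\mathcal N(0,1)$ entries, with $n\le m$. Let the errors be symmetric and unimodal about zero, and independent of each other and of $A$. Suppose that $\alpha m$ of them satisfy $\mathbb P(|e_i|\le\sigma)\ge1/2$, where $\sigma>0$ and $\alpha\ge C(\kappa\log(e/\kappa))^{3/4}$. Run Algorithm 1 with $p=1/2$ and*

$$\epsilon^{(0)}\ge\max\{\sigma,\|x^{(0)}-x^*\|/\delta\},\qquad \epsilon^{(t+1)}=\max\{\beta\epsilon^{(t)},\sigma\},\qquad 1-c\alpha^{1/3}\le\beta<1.$$

*With probability at least $1-Ce^{-n}\log(2\epsilon^{(0)}/\sigma)$, the bound (4) holds and*

$$\limsup_{t\to\infty}\|x^{(t)}-x^*\|\le C\sigma\,\alpha^{-2/3}\sqrt{\kappa\log(e/\alpha)}.$$

This is the nearly minimax rate of [5, Thm 1.5], with the fifth power of a logarithm replaced by $\sqrt{\log(e/\alpha)}$. That theorem also covers sub-Gaussian features, which ours does not.

## 5. Conclusion, Limitations, and Future Work

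**Conclusion.** In Problem 1, $p=1/2$ is the best fixed exponent for global minimization and for tracking by slow annealing. For smaller $p$, the GNC schedule affects robustness as well as speed, and a good schedule outperforms the objective it was designed to minimize.

**Limitations & Future Work.** The features are Gaussian, the errors are centered at the ground truth, and the constants are not uniform in $p$. Theorem 2(ii) proves that slow schedules lose track of $x^*$, but not that they never return to it. We do not know the sharp constant in Theorem 1 for $p<1/2$, or whether fast schedules help for $p>1/2$. Truncated least-squares and non-convex constraint sets remain open.

## A. Structure of The Appendix and Notation

- Section B proves Theorem 1.
- Section C proves Theorems 2–4 from a one-step estimate, Proposition 1.
- Section D proves Proposition 1.
- Section E collects the concentration tools, including Lemma 3, which is used throughout.

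Write $\operatorname{avg}$ for $\frac1m\sum_{i=1}^m$. Define

$$w(r):=\max\{|r|,1\}^{p-2},\qquad\psi(r):=r\,w(r),\qquad\rho(r):=|r|^p/p\quad(p>0).$$

By Khinchine's theorem, a symmetric unimodal error can be written as $e_i=s_iU_i$, with $U_i$ uniform on $[-1,1]$ and independent of $s_i\ge0$. This representation is also used in [5]. With $u_i:=\min\{1,\epsilon/s_i\}$, set

$$P(\epsilon):=\operatorname{avg}\mathbb Eu_i,\qquad\Lambda(\epsilon):=\operatorname{avg}\mathbb Eu_i^{2-p},$$

$$W(\epsilon):=\operatorname{avg}\mathbb E\min\{1,\epsilon/|e_i|\}^{2-2p},\qquad h(\epsilon):=\operatorname{avg}\mathbb Ew(e_i/\epsilon).$$

Then $P(\epsilon)=\operatorname{avg}\mathbb P(|e_i|\le\epsilon)$ and $\Lambda\le P\le W$. Since $w$ is integrable, $P\le h\le CP$. All four functions are non-decreasing, and grow by a factor of at most 4 when $\epsilon$ doubles. Define also

$$g_\epsilon(z):=\operatorname{avg}\psi(e_i/\epsilon-a_i^\top z)\,a_i,\qquad H_\epsilon(z):=\operatorname{avg}w(e_i/\epsilon-a_i^\top z)\,a_ia_i^\top.$$

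One step of Algorithm 1 at level $\epsilon$ maps $x^*+\epsilon z$ to $x^*+\epsilon z^+$, where

$$z^+=z+H_\epsilon(z)^{-1}g_\epsilon(z). \tag{6}$$

For $\epsilon\le1$, let $L(\epsilon)$ be $1$, $\log(e/\epsilon)$, or $\epsilon^{1-2p}$ according as $p<1/2$, $p=1/2$, or $p>1/2$. From (2),

$$\kappa\,\tau_pL(\tau_p)\asymp\alpha_p^2,\qquad\alpha_p\ge\kappa^{3/4},\qquad\tau_p\ge\sqrt\kappa. \tag{7}$$

**Lemma 1** (Gaussian Outliers). *In Problem 1, let $\Lambda_0(\epsilon):=\alpha+\min\{\epsilon,1\}^{2-p}$.*

*(a) $P\asymp\alpha+\min\{\epsilon,1\}$ and $\Lambda\ge c\Lambda_0$. For $\epsilon\le1$, $W\le C(\alpha+\epsilon L(\epsilon))$.*

*(b) For every $\epsilon>0$, with $\omega:=\epsilon/\tau_p$,*

$$\frac{\kappa W(\epsilon)}{\Lambda_0(\epsilon)^2}\le C\left[\frac\kappa\alpha+\frac{\max\{\omega,\omega^{1-p}\}}{(\alpha/\alpha_p+\omega^{2-p})^2}\right]. \tag{8}$$

*If $\alpha\ge\alpha_p$, the right side is at most $C\alpha_p/\alpha$.*

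*(c) If $\alpha\to0$ and $\epsilon$ is a fixed multiple of $\tau_p$, then with high probability*

$$\|g_\epsilon(0)\|^2=(1+o(1))\,\kappa\,\mathbb E\psi(G/\epsilon)^2\asymp\kappa\epsilon L(\epsilon).$$

*Proof.* (a) The bounds on $P$ and $W$ follow by integrating the Gaussian density. The bound on $\Lambda$ follows from $u_i\ge\min\{\epsilon,1\}\min\{1,1/s_i\}$.

(b) For $\epsilon\le1$, we have $\epsilon L(\epsilon)\le2\max\{\omega,\omega^{1-p}\}\,\tau_pL(\tau_p)$. Combine this with (a) and (7). For $\epsilon>1$, the left side of (8) is at most $\kappa$. The last claim uses $\kappa\le\alpha_p$, and $\omega\le\omega^{2-p}$ for $\omega\ge1$.

(c) Given $e$, the vector $g_\epsilon(0)$ is centered Gaussian with covariance $m^{-2}\sum_i\psi(e_i/\epsilon)^2I$. The sum has independent terms in $[0,1]$ and mean of order $m\epsilon L(\epsilon)\to\infty$. Apply Chebyshev's inequality to it and to a $\chi^2_n$ variable. ∎

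## B. Proof of Theorem 1

Let $F(z):=\operatorname{avg}[\rho(e_i-a_i^\top z)-\rho(e_i)]$. Then $x^*+z$ solves (1) exactly when $z$ minimizes $F$, and $F(0)=0$. In Problem 1, $\mathbb EF(z)=M(\|z\|)$, where

$$M(\tau):=\frac\mu p\Big[\alpha\tau^p+(1-\alpha)\big((1+\tau^2)^{p/2}-1\big)\Big].$$

**Lemma 2.** *Let the errors be as in Section A, and let $P(\epsilon)\ge\kappa$. With probability at least $1-2e^{-2n}$, for all $\|z\|\le\epsilon$,*

$$|F(z)-\mathbb EF(z)|\le C\epsilon^p\sqrt{\kappa W(\epsilon)}, \tag{9}$$

$$\big|F(z)-\mathbb EF(z)+\epsilon^{p-1}g_\epsilon(0)^\top z\big|\le C\epsilon^p\sqrt{\kappa P(\epsilon)}. \tag{10}$$

*Proof.* Rescale so that $\epsilon=1$. We apply Lemma 3 with $b=p$ and $\ell=3n$. Given $z,z'$, build $T_i$ from the projections of $a_i$ on $z$, $z'$, and $(z-z')/\|z-z'\|$.

If $|e_i|\le2T_i$, then $D_i\ge1/2$. In this case use $|\psi|\le1$ and $|\rho(r)-\rho(r')|\le\rho(r-r')$.

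If $|e_i|>2T_i$, then $\psi(e_i)=\rho'(e_i)$. For $|t|\le T_i$,

$$|\rho'(e_i-t)|\le CD_i^{1-p},\qquad|\rho'(e_i-t)-\psi(e_i)|\le CT_i|e_i|^{p-2}\le CD_i.$$

So the summands of $F$, and their Hölder increments, are $W$-dominated. After adding the centered term $\psi(e_i)a_i^\top z$, they are $P$-dominated. ∎

*Proof of Theorem 1.* All statements below hold with high probability.

**Step 1: Very small and very large $z$.** Suppose $\alpha\ge c\alpha_p$, so that $N/n\to\infty$. Then $\|A\|\le C\sqrt m$, the inlier rows have smallest singular value at least 1, and every outlier has $|e_i|\ge m^{-2}$. Since $|e-t|^p\ge|e|^p-|e|^{p-1}|t|$,

$$pm\,F(z)\ge\|z\|^p-Cm^3\|z\|.$$

Thus $F(z)>0$ for $0<\|z\|\le m^{-C}$.

Applying (9) with all errors zero, and using homogeneity, gives $\operatorname{avg}\rho(a_i^\top z)\ge c\|z\|^p$ for all $z$. Hence

$$F(z)\ge c\|z\|^p-2\operatorname{avg}\rho(e_i)>0\quad\text{for }\|z\|\ge C.$$

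**Step 2: Part (i).** Cover the remaining $z$ by $O(\log m)$ shells $\epsilon/2<\|z\|\le\epsilon$, with $\epsilon=2^j\tau_p$. Since $n\ge2\log\log m$, (9) holds on all of them. On each shell,

$$F(z)\ge\epsilon^p\Big(c\Lambda_0(\epsilon)-C\sqrt{\kappa W(\epsilon)}\Big). \tag{11}$$

By Lemma 1(b), this is positive when $\alpha\ge C\alpha_p$.

**Step 3: Part (iii).** Here $\alpha^\sharp\asymp\alpha_p$, and by (i) we may assume $\alpha\le C\alpha_p$. Let $R$ be a large fixed power of two, and apply (10) at $\epsilon=R\tau_p$. By (7), its right side is $O(\tau_p^2/\sqrt{L(\tau_p)})$. This is $o(\tau_p^2)$ because $p\ge1/2$.

Integration gives $\epsilon^{2p-2}\,\mathbb E\psi(G/\epsilon)^2=(1+o(1))v$. Put $B:=\sqrt{\kappa v}/\mu\asymp\tau_p$. By Lemma 1(c), uniformly in $\tau\le R\tau_p$,

$$\min_{\|z\|=\tau}F(z)=\mu\Big[\frac{\alpha\tau^p}{p}+\frac{\tau^2}2-B\tau\Big]+o(\tau_p^2). \tag{12}$$

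The function $p(B\tau^{1-p}-\tau^{2-p}/2)$ has maximum value $\alpha^\sharp$, attained at $\tau^\sharp=(2-2p)B/(2-p)$.

Suppose $\alpha\ge(1+\xi)\alpha^\sharp$. Then (12) is positive for $\tau\in[\tau_p/R,R\tau_p]$. For $R$ large, (8) makes (11) positive on all other shells. With Step 1, $0$ is the unique minimizer.

Suppose $\alpha\le(1-\xi)\alpha^\sharp$. Then (12) at $\tau^\sharp$ gives $\min F\le-c\xi\tau_p^2$.

**Step 4: A better point when $p<1/2$.** Suppose $\alpha\le\alpha_p$. Let $\tau=\gamma\tau_p$, with $\gamma>0$ a small constant chosen below. Define

$$\chi_i:=\operatorname{sign}(e_i)\mathbf 1\{|e_i|\le\tau\},\qquad\hat\chi:=\frac{\chi}{\|\chi\|},\qquad u:=\frac{A^\top\hat\chi}{\|A^\top\hat\chi\|}.$$

Given $e$, the matrix $(I-\hat\chi\hat\chi^\top)A$ is independent of $A^\top\hat\chi$. Let $G_0\sim\mathcal N(0,1)$ be independent of everything else. Then $\zeta:=(I-\hat\chi\hat\chi^\top)Au+G_0\hat\chi$ is standard Gaussian in $\mathbb R^m$ and independent of $e$. Moreover,

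$$Au=\zeta+\hat\lambda\chi,\qquad\hat\lambda:=\frac{\|A^\top\hat\chi\|-G_0}{\|\chi\|}\asymp\sqrt{\kappa/\tau}\to0,$$

because $\|A^\top\hat\chi\|\asymp\sqrt n$ and $\|\chi\|^2\asymp m\tau$. Therefore $F(\tau u)=\Phi(\hat\lambda)$, where

$$\Phi(\lambda):=\operatorname{avg}\big[\rho(e_i-\tau\zeta_i-\tau\lambda\chi_i)-\rho(e_i)\big].$$

The summands of $\Phi$ are independent. After rescaling by $\tau$, they are $W$-dominated with $T_i=2+|\zeta_i|$, as in Lemma 2, and so are their $p$-Hölder increments in $\lambda$. Also $W(\tau)\le C\tau$, since $\alpha=o(\tau)$. Lemma 3 with $d=1$ and $\ell=\sqrt n$ gives

$$\sup_{0\le\lambda\le1}|\Phi(\lambda)-\mathbb E\Phi(\lambda)|=o\big(\tau^p\sqrt{\kappa\tau}\big).$$

Let $\varphi$ be the standard normal density and $\bar\rho(r):=\mathbb E\rho(r-G)$. The function $\bar\rho$ is smooth, even, and strictly increasing on $[0,\infty)$. So for small $\lambda\ge0$,

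$$\mathbb E\Phi(\lambda)-M(\tau)=2(1-\alpha)\tau^{1+p}\int_0^1\big[\bar\rho(r-\lambda)-\bar\rho(r)\big]\varphi(\tau r)\,dr\le-c\lambda\tau^{1+p}.$$

Combining these estimates, with constants independent of $\gamma$,

$$F(\tau u)\le C\alpha\tau^p+C\tau^2-c\tau^{p+1/2}\sqrt\kappa=\tau_p^2\Big[C\gamma^p\frac{\alpha}{\alpha_p}+C\gamma^2-c\gamma^{p+1/2}\Big].$$

Choose $\gamma$ small, and then require $\alpha/\alpha_p$ to be small. This gives $\min F\le-c\tau_p^2$.

**Step 5: Part (ii).** By Steps 3 and 4, $\min F\le-c\tau_p^2$ for every $p\in(0,1)$ when $\alpha\le c\alpha_p$. Apply (9) at $\epsilon=\gamma'\tau_p$, with $\gamma'\le1$ fixed. Since $M\ge0$ and $\kappa W(\epsilon)\le C\alpha_p^2$, we get $F(z)\ge-C\gamma'^p\tau_p^2$ for $\|z\|\le\gamma'\tau_p$. For small $\gamma'$, this ball contains no minimizer. ∎

## C. Proofs of Theorems 2, 3, and 4

**Proposition 1** (One IRLS Step). *Let $p\in[0,1)$, let the errors be as in Section A, and suppose $P(\bar\epsilon)\ge C_0\kappa\log(e/\kappa)$. With probability at least $1-Ce^{-2n}$, for all $\epsilon\in[\bar\epsilon/2,\bar\epsilon]$ and $\|z\|\le1/100$,*

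$$0.9\,hI\preceq H_\epsilon(z)\preceq1.1\,hI, \tag{13}$$

$$\|z^+\|\le\Big(1-c_1\frac\Lambda P\Big)\|z\|+C_1\frac{\sqrt{\kappa W}}{P}. \tag{14}$$

*Here $h,P,\Lambda,W$ are evaluated at $\epsilon$, and $C_0$, $C_1$, and $c_1\le1$ depend only on $p$.*

For $\delta\le1/100$, inequality (14) carries (4) from $t$ to $t+1$ provided that, at $\epsilon^{(t)}$,

$$\frac{\kappa W}{\Lambda^2}\le\Big(\frac{c_1\delta}{2C_1}\Big)^2\qquad\text{and}\qquad1-\frac{\epsilon^{(t+1)}}{\epsilon^{(t)}}\le\frac{c_1\Lambda}{2P}. \tag{15}$$

We prove Theorem 2(ii) first, since it fixes $\delta$. It uses only $c_0\le1$.

*Proof of Theorem 2(ii).* Let $J:=[\tau_p/(1+\delta),\tau_p]$ and $g_0:=g_{\tau_p}(0)$. By Lemma 1 and (7), we have $\kappa W(\tau_p)\le C\alpha_p^2$ and, with high probability, $\|g_0\|\ge c\alpha_p$.

Let $\epsilon\in J$ and $\|z\|\le\delta$. For an outlier, the scaled residual is Gaussian with standard deviation $S\ge1/\epsilon$. Gaussian integration by parts gives

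$$0\le\mathbb E\psi'(SG)=\mathbb E[G\psi(SG)]/S\le\mu S^{p-2}.$$

By (18) below, $\|\mathbb Eg_\epsilon(z)\|\le C\delta(\alpha+\epsilon^{2-p})\le C\delta\alpha_p$. With (17) below, we get $\|g_\epsilon(z)-g_0\|\le C\delta\alpha_p$, where $C$ does not depend on $\delta$. Fix $\delta\le1/100$ so that this is at most $\|g_0\|/10$.

On $J$, we have $P\asymp h\asymp\tau_p\ge\sqrt\kappa$. So (13) holds, and $\|hH_\epsilon(z)^{-1}-I\|\le1/9$. By (6), each step with $\epsilon^{(t)}\in J$ that starts within the bound (4) advances the iterate along $g_0/\|g_0\|$ by at least

$$\frac{\epsilon^{(t)}\|g_0\|}{2h}\ge c\alpha_p.$$

By (3), the schedule spends at least $\delta\tau_p/(4\alpha)$ consecutive steps in $J$. If (4) held before and after each of them, the total displacement would be at most $2\delta\tau_p$. It is also at least $c\delta\tau_p\alpha_p/\alpha$. For small $\alpha/\alpha_p$, this is a contradiction. ∎

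*Proof of Theorem 2(i).* We first treat very small $\epsilon$. With probability at least $1-Ce^{-n}$, we have $\|A\|\le C\sqrt m$, the inlier rows have smallest singular value at least 1, and every outlier has $|e_i|\ge e_{\min}:=e^{-n}/m$.

Suppose $\|z\|\le\delta$ and $E:=e_{\min}/\epsilon\ge C\sqrt m$. The inlier weights are at least $c/m$, so $H_\epsilon(z)\succeq cm^{-2}I$. Each outlier has $w(e_i/\epsilon-a_i^\top z)\,|e_i/\epsilon|\le4E^{p-1}$. Rewriting (6),

$$\|z^+\|=\Big\|H_\epsilon(z)^{-1}\operatorname{avg}w(e_i/\epsilon-a_i^\top z)\frac{e_i}{\epsilon}a_i\Big\|\le Cm^2E^{p-1}.$$

This is at most $\delta/2$ for $\epsilon\le\epsilon_{\min}:=e_{\min}m^{-C}$. Taking $c_0\le1/2$, we see that (4) is preserved at all such levels.

Next, cover $[\epsilon_{\min},\epsilon^{(0)}]$ by $O(n+\log(m+\epsilon^{(0)}))$ dyadic intervals. Proposition 1 applies on each, because $P\ge\alpha\ge C\kappa^{3/4}$. The first condition in (15) follows from Lemma 1(a,b). For the second, Lemma 1(a) gives $\Lambda/P\ge c\min\{1,\alpha/\epsilon\}$, so (3) suffices once $c_0$ is small. Induction and a union bound finish the proof. ∎

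*Proof of Theorem 3.* With probability at least $1-Ce^{-n}$, we have $A^\top A\succeq cmI$ and $\|A^\top e\|\le C\sqrt{mn}$. So least-squares has error at most $C\sqrt\kappa$. We also use the events of the previous proof, which required only $\alpha\ge C\kappa^{3/4}$.

For $p<1/2$ and $\epsilon\le1$, Lemma 1(a) gives $W\le CP$ and $P\ge c\epsilon$. So, as long as (4) holds, (14) gives

$$\|x^{(t+1)}-x^*\|\le\|x^{(t)}-x^*\|+C\sqrt{\kappa\epsilon^{(t)}}.$$

Before the floor is reached, $\epsilon^{(t)}\le0.8^t$, so these increments sum to $O(\sqrt\kappa)$. The error therefore stays below $C_2\sqrt\kappa$, with $C_2$ independent of $K$. Set $K:=C_2/\delta$. By induction, (4) holds up to and including the iteration at which the floor is reached.

From then on, $\epsilon\le K\sqrt\kappa$ and $\Lambda\ge\alpha$. Hence

$$\frac{\kappa W}{\Lambda^2}\le C\Big(\frac\kappa\alpha+\frac{K\kappa^{3/2}}{\alpha^2}\Big).$$

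For $\alpha\ge C\kappa^{3/4}$ with $C$ large, this gives the first condition in (15), and also $K\sqrt\kappa\le1$. The second condition and the levels below $\epsilon_{\min}$ are handled as before. ∎

*Proof of Theorem 4.* For $p=1/2$, integrating over $U_i$ gives $W=\operatorname{avg}\mathbb E[u_i\log(e/u_i)]$. The function $u\log(e/u)$ is concave and increasing on $(0,1]$. Jensen's inequality gives

$$P\le\Lambda^{2/3},\qquad W\le\Lambda^{2/3}\log(e/\Lambda).$$

For $\epsilon\ge\sigma$, at least $\alpha m$ samples have $\mathbb Eu_i\ge1/2$, so $P\ge\Lambda\ge\alpha/3$. Consequently,

$$\frac\Lambda P\ge c\alpha^{1/3},\qquad\frac{\kappa W}{\Lambda^2}\le C\kappa\,\alpha^{-4/3}\log(e/\alpha).$$

Thus Proposition 1 and (15) apply on each of the $O(\log(2\epsilon^{(0)}/\sigma))$ dyadic intervals covering $[\sigma,\epsilon^{(0)}]$. This proves (4). Once $\epsilon^{(t)}=\sigma$, iterating (14) bounds the limiting error by $(C_1/c_1)\,\sigma\sqrt{\kappa W}/\Lambda$, which gives the claim. ∎

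## D. Proof of Proposition 1

Rescale so that $\bar\epsilon=1$. Write $\eta=1/\epsilon\in[1,2]$ and $r_i=\eta e_i-a_i^\top z$.

**Fluctuation of $g$.** Consider $f_i(z,q,\eta):=\psi(r_i)\,a_i^\top q$ for $\|q\|\le1$. Given two parameter values, build $T_i$ from the projections of $a_i$ on $z,z',q,q'$ and on the two normalized differences.

If $|e_i|\le2T_i$, then $|\psi(r_i)|\le1$, $|\psi'(r_i)|\le1$, and $|e_i\psi'(r_i)|\le2T_i$. Otherwise $|r_i|\ge|e_i|/2$, and all three quantities are at most $CD_i^{1-p}$. So $f_i$ and its Lipschitz increments are $W$-dominated. Lemma 3 with $\ell=3n$ gives, uniformly,

$$\|g_\epsilon(z)-\mathbb Eg_\epsilon(z)\|\le C\sqrt{\kappa W}. \tag{16}$$

For fixed $\delta\le1/100$, the same derivative bounds apply to $[\psi(r_i)-\psi(e_i)]\,a_i^\top q/\delta$, with parameters $(z/\delta,\,q,\,(\eta-1)/\delta)$. So with probability at least $1-e^{-2n}$,

$$\|g_\epsilon(z)-\mathbb Eg_\epsilon(z)-g_{\bar\epsilon}(0)\|\le C\delta\sqrt{\kappa W}\quad\text{for }\|z\|\le\delta,\ \ \frac{\bar\epsilon}{1+\delta}\le\epsilon\le\bar\epsilon, \tag{17}$$

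where $C$ does not depend on $\delta$.

**Mean of $g$.** Let $\tau=\|z\|$. Gaussian integration by parts gives

$$\mathbb Eg_\epsilon(z)=-\Lambda_zz,\qquad\Lambda_z:=\operatorname{avg}\mathbb E\psi'(\eta e_i-\tau G). \tag{18}$$

We claim that $\Lambda_z\ge c\Lambda(\epsilon)$. Condition on $s=\eta s_i$.

If $s\le1/2$, the expectation is at least $1-2\mathbb P(\tau|G|>1/2)\ge1/2$, since $\psi'=1$ on $(-1,1)$ and $|\psi'|\le1$ elsewhere.

If $s>1/2$, integrating over $U_i$ gives $\mathbb E\psi(s+\tau G)/s$. For $\tau=0$, this is at least $cs^{p-2}$. For $\tau>0$, it equals

$$\frac1s\int_0^\infty\psi(r)\,\varphi_\tau(r-s)\big(1-e^{-2rs/\tau^2}\big)\,dr,$$

where $\varphi_\tau$ is the $\mathcal N(0,\tau^2)$ density. The integrand is non-negative, and restricting to $[s,s+1]$ gives at least $cs^{p-2}$. This proves the claim.

**Mean of $H$.** The function $\log w$ is 2-Lipschitz. For a unit vector $q$ and $\|z\|\le1/100$, Cauchy–Schwarz gives

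$$\mathbb E\big[(e^{2|a_i^\top z|}-1)(a_i^\top q)^2\big]\le0.04.$$

Hence $0.96\,hI\preceq\mathbb EH_\epsilon(z)\preceq1.04\,hI$. Since $\psi'\le w$, we likewise have $\Lambda_z\le1.04\,h$.

**Fluctuation of $H$.** For fixed $(z,\eta,q)$, the variables $w(r_i)(a_i^\top q)^2$ are $P$-dominated. Take a $\kappa^2$-net for $(z,\eta)$ and a $1/4$-net of the unit sphere for $q$. Together they have at most $\exp(Cn\log(e/\kappa))$ points. By (19), at all net points,

$$\|H_\epsilon(z)-\mathbb EH_\epsilon(z)\|\le C\sqrt{P\kappa\log(e/\kappa)}.$$

To pass to other points, note that $|w'(r)|\le2$ and $|rw'(r)|\le2$. So the weights change by

$$|\Delta w_i|\le2|a_i^\top\Delta z|+2(1+|a_i^\top z|)\,|\Delta\eta|.$$

On the event $\|A\|\le C\sqrt m$, this gives $\sum_i(\Delta w_i)^2\le C\kappa^4m$. Thus at most $C\kappa^2m\le n$ weights change by more than $\kappa$, and none changes by more than 1.

By (20) and a union bound, every set of $n$ rows has squared operator norm at most $Cn\log(e/\kappa)$. Hence $\|\Delta H\|\le C\kappa\log(e/\kappa)$. Also $\|\Delta\mathbb EH\|\le C\kappa^2$. For large $C_0$, the total deviation is at most $0.06P\le0.06h$. Each event used fails with probability at most $Ce^{-2n}$. This proves (13).

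**The step.** By (6) and (18),

$$z^+=(I-\Lambda_zH^{-1})z+H^{-1}(g-\mathbb Eg).$$

By (13) and $0\le\Lambda_z\le1.04\,h$, we have $\|I-\Lambda_zH^{-1}\|\le1-\Lambda_z/(2h)$. Now use $\Lambda_z\ge c\Lambda$, $h\asymp P$, and (16) to obtain (14). ∎

## E. Auxiliary and Known Results in High Dimensional Statistics

Measure the errors in units of the current scale. Let

$$T_i=2+\sum_{j\le6}|G_{ij}|,\qquad D_i=\min\{1,T_i/|e_i|\},$$

where the vectors $(G_{ij})_j$ are identically distributed, independent of $e$, and have centered Gaussian coordinates of variance at most 1. Call independent variables $X_i$ *$P$-dominated* if $|X_i|\le CT_i^2D_i$, and *$W$-dominated* if $|X_i|\le CT_i^2D_i^{1-p}$. Let $Q$ be $P(1)$ in the first case and $W(1)$ in the second. The next lemma is a standard chaining argument.

**Lemma 3.** *If the $X_i$ are dominated, then with probability at least $1-2e^{-x}$,*

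$$|\operatorname{avg}(X_i-\mathbb EX_i)|\le C\big(\sqrt{Qx/m}+x/m\big). \tag{19}$$

*Let $f_i$ be independent random continuous functions on a subset $\Theta$ of the ball of radius 3 in $\mathbb R^d$, and fix $b\in(0,1]$. Suppose that, for all $\theta\ne\theta'$, both $f_i(\theta)$ and $(f_i(\theta)-f_i(\theta'))/\|\theta-\theta'\|^b$ are dominated in the same sense. The $T_i$ may depend on $\theta,\theta'$. If $d\le\ell\le3mQ$, then with probability at least $1-e^{-\ell}$,*

$$\sup_{\theta\in\Theta}|\operatorname{avg}(f_i(\theta)-\mathbb Ef_i(\theta))|\le C_b\sqrt{Q\ell/m}.$$

*Proof.* For fixed $T\ge1$, integrating over $U_i$ gives

$$\operatorname{avg}\mathbb E\min\{1,T/|e_i|\}^2\le2TP(1).$$

Since $\min\{1,T/|e_i|\}\le T\min\{1,1/|e_i|\}$, we also have

$$\operatorname{avg}\mathbb E\min\{1,T/|e_i|\}^{2-2p}\le T^2W(1).$$

So for every integer $k\ge2$,

$$\operatorname{avg}\mathbb E|X_i|^k\le C^kQ\,\mathbb ET_1^{2k+2}\le k!\,C^kQ.$$

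Bernstein's inequality [2, Thm 2.10] states that if $\sum_i\mathbb E|X_i|^k\le k!\,VB^{k-2}/2$ for all $k\ge2$, then $|\sum_i(X_i-\mathbb EX_i)|\le\sqrt{2Vx}+Bx$ with probability at least $1-2e^{-x}$. This gives (19).

For the second claim, take $2^{-j}$-nets of $\Theta$ for $j\ge0$, of size at most $(C2^j)^d$ [14, Section 4.2]. Link each point of a net to a nearest point of the previous net. Apply (19) with $x=C\ell(j+1)$ to the points of the coarsest net and to all links at level $j$. The failure probabilities sum to at most $e^{-\ell}$. Since $\ell/m\le3Q$, level $j$ contributes at most $C2^{-bj}(j+1)\sqrt{Q\ell/m}$. Sum over $j$ and use continuity. ∎

**Gaussian Matrices** [4, Thm II.13]. If $B\in\mathbb R^{k\times n}$ has i.i.d. $\mathcal N(0,1)$ entries and $k\ge n$, then with probability at least $1-2e^{-x^2/2}$,

$$\sqrt k-\sqrt n-x\le\sigma_{\min}(B)\le\|B\|\le\sqrt k+\sqrt n+x. \tag{20}$$

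All singular value bounds used above follow from (20).
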